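# Stochastic Differential Games with Skew Reflections/Cauchy Jumps and No Stationary Approximate Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a discounted stochastic differential game (SDG) with smooth coefficients, compact state space and nondegenerate noise may have no stationary $\varepsilon$-equilibrium for some $\varepsilon>0$. The state is either a Brownian motion in the unit disc with controlled reflection direction, or a Cauchy process on the circle with controlled drift. The range of the control and the discount rate are small. First, we construct a two-player game with no stationary mixed $\varepsilon$-Nash equilibrium at any initial state. Second, we construct a three-player game, and an additive game with more players, with no stationary correlated $\varepsilon$-equilibrium. Third, we show that the examples survive small perturbations and passage to finite action sets, whereas stationary $\varepsilon$-Nash equilibria exist once the Cauchy noise is replaced by symmetric stable noise of any larger index. Fourth, as the basis of the examples, we construct nonlinear Riemann–Hilbert problems with smooth, compactly supported nonlinearities that cannot be solved even approximately in $L^2$.

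## 1. Introduction

Dai [6] formulates a non-zero-sum SDG for $q$ players whose state has Lévy jumps and skew reflections. He proposes to obtain a feedback equilibrium from a system of Hamilton–Jacobi–Bellman (HJB) equations. His equilibrium theorem concerns a finite horizon and fixed reflection matrices, and it assumes a comparison principle. Behind it lies a basic question: does nondegenerate noise guarantee a feedback equilibrium, at least an approximate one, when reflections or jumps are present?

For a time-homogeneous discounted game, the feedback sought by the HJB method is stationary. We answer this form of the question negatively.

Let $\mathbb T$ be the unit circle in $\mathbb C$, and let $u=(u_1,\dots,u_q)$ be the players' actions. The first state equation is a skew-reflected Brownian motion in the closed unit disc,

$$dX(t)=dW(t)+\bigl(-1+i\beta(X(t),u(t))\bigr)X(t)\,dY(t).\tag{1.1}$$

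Here $W$ is a standard planar Brownian motion. The regulator $Y$ is continuous and nondecreasing, starts at zero, and increases only when $X\in\mathbb T$. The second state equation lives on $\mathbb T$,

$$X(t)=e^{i\Theta(t)},\qquad d\Theta(t)=\beta(X(t),u(t))\,dt+dL(t),\qquad Y(t)=t.\tag{1.2}$$

Here $L$ is symmetric stable, with $Ee^{ikL(t)}=e^{-t|k|^\alpha}$ and $1\le\alpha\le2$. In both cases player $l$ maximizes

$$V_l=rE\int_0^\infty e^{-rt}c_l(X(t),u(t))\,dY(t).\tag{1.3}$$

We call (1.1), and (1.2) with $\alpha=1$, the *critical models*. In them the control acts at the same differential order as the noise, which in (1.1) is seen through the boundary condition. The paper has four aims.

The first aim is to give a two-player game with no stationary $\varepsilon$-Nash equilibrium in either critical model. For drift control with nondegenerate Brownian noise, feedback equilibria are known under structural assumptions (Friedman [7], Bensoussan and Frehse [2]). Stationary equilibria of additive games were obtained by Borkar and Ghosh [3], and by Ghosh and Kumar [8] with uncontrolled reflection. Qiao and Zhang [18] study approximate path-dependent equilibria for drift control.

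In discrete time, discounted games with dominated transitions have stationary $\varepsilon$-equilibria (Nowak [16]), though possibly no exact ones (Levy and McLennan [13]). The closest negative result for stationary approximate equilibria is Levy's example [12], which has deterministic transitions and requires equilibrium at all states at once. In our games, the normalized discounted occupation measure on $\mathbb T$ has a density close to one in $L^2$ under every stationary policy. Equilibrium nevertheless fails at each single initial state. We know of no earlier nondegenerate SDG without stationary approximate equilibria.

The second aim is to show that the usual remedies do not help. Correlation restores stationary equilibria in discrete-time games with dominated transitions (Nowak and Raghavan [17]). It does not do so in our three-player game, although every local Hamiltonian game there has a unique equilibrium, which is Lipschitz in the gradients. Additive structure does not restore existence either.

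The third aim is to determine how stable the failure is. It persists on open sets of games, including games with finite action sets. Within the family (1.2), it occurs exactly at $\alpha=1$. The positive result for $\alpha>1$ adapts the fixed point argument of [17].

The fourth aim is to prove the analytic theorem on which the examples rest. In a limit, the HJB system becomes a nonlinear Riemann–Hilbert problem for $q$ holomorphic functions. For one function there is a general existence theory (Shnirelman [19], Wegert [21]). We show that systems may have no approximate solution.

Our obstruction is a forced branch point. Branching is a known obstruction to analytic selections of polynomial hulls with compact fibers; see Helton and Merino [9] and Černe [5], in contrast with the convex case of Alexander and Wermer [1]. For games, it must be produced by a fixed point equation with a bounded nonlinearity, and that is the new step. Abstract Lipschitz maps without approximate fixed points are known from Lin and Sternfeld [14].

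Our results concern stationary policies and do not contradict the finite-horizon statement in [6]. We make no claim about equilibria that depend on time or history, or about control of a Brownian diffusion matrix.

Section 2 states the theorems on games, and Section 3 states the analytic theorem. Sections 4 and 5 contain the proofs.

## 2. The SDGs with Skew Reflections/Lévy Jumps

### 2.1 Stationary Policies and Equilibria

A game consists of compact metric action sets $U_1,\dots,U_q$ and continuous real functions $\beta,c_1,\dots,c_q$ on $\mathbb T\times U$, where $U=\prod_lU_l$. Throughout, we assume

$$|\beta|\le\tfrac12,\qquad 0<r\le1.\tag{2.1}$$

Actions matter only when the state is on $\mathbb T$. A *stationary policy* is therefore a Borel map $\pi$ from $\mathbb T$ to the probability measures on $U$. It is *independent* if every $\pi(\zeta)$ is a product measure.

As usual for relaxed controls, the coefficients in (1.1)–(1.3) are replaced by their averages $\beta^\pi(\zeta)$ and $c_l^\pi(\zeta)$ under $\pi(\zeta)$. By Lemma 5.1 below, a weak solution exists from every initial state $x$, and all weak solutions give the same value $V_l(x,\pi)$.

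**Definition 2.1.** An independent stationary policy $\pi$ is an *$\varepsilon$-Nash equilibrium at $x$* if no player $l$ can raise $V_l(x,\pi)$ by more than $\varepsilon$ by replacing the $l$th factor of $\pi$ with another stationary mixed strategy.

**Definition 2.2.** A stationary policy $\pi$ is a *correlated $\varepsilon$-equilibrium at $x$* if no player $l$ can raise $V_l(x,\pi)$ by more than $\varepsilon$ by replacing the recommended action $u_l$ with a Borel function of $(\zeta,u_l)$.

Admitting further deviations would only make nonexistence easier.

The *local game* at $(\zeta,y)\in\mathbb T\times\mathbb R^q$ is the one-shot game with payoffs $c_l(\zeta,u)-\beta(\zeta,u)y_l$. These payoffs are the players' Hamiltonians.

### 2.2 Nonexistence of Approximate Equilibria

In our examples $U_l=[-M,M]^{n_l}$. We write $u_l=(e_l,v_l)$, where $e_l$ is a scalar effort and $v_l$ collects the other coordinates, if any. The coefficients are

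$$\beta=-\kappa\sum_{l=1}^qe_l,\qquad c_l=p_l(\zeta,u_{-l})-\kappa\Bigl(\tfrac12e_l^2+d_l(\zeta,v_l,u_{-l})\Bigr).\tag{2.2}$$

Here $u_{-l}$ denotes the other players' actions, and the functions $p_l,d_l$ are smooth and independent of $\kappa>0$. For small $\kappa$, every available reflection direction in (1.1) is close to the normal.

**Theorem 2.1.** *There are a two-player game of the form (2.2), with each $c_l$ strictly concave in $u_l$, and a number $\eta>0$ with the following property. In either critical model, for all $\kappa,r\in(0,\eta]$ and every initial state $x$, there is no stationary $\eta\kappa$-Nash equilibrium at $x$.*

**Theorem 2.2.** *There are games of the form (2.2) of each of the following two kinds:*

1. *$q=3$, and every local game has a unique correlated equilibrium, which is pure, independent of $\zeta$, and Lipschitz in $y$;*
2. *for some finite $q$, the actions are scalar, $d_l=0$, and $p_l=\sum_{j\ne l}P_{lj}(\zeta,e_j)$.*

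*For each of these games there is $\eta>0$ with the following property. In either critical model, for all $\kappa,r\in(0,\eta]$ and every initial state $x$, there is no stationary correlated $\eta\kappa$-equilibrium at $x$.*

### 2.3 Stability and the Critical Index

**Theorem 2.3.** *Fix one of the above games and $\kappa\in(0,\eta]$. There is $\delta>0$ such that its conclusion holds, with $\eta\kappa/2$ in place of $\eta\kappa$, after the following changes. Each $U_l$ is replaced by any $\delta$-dense compact subset, possibly finite, and $\beta,c_l$ are replaced by continuous functions within uniform distance $\delta$.*

**Theorem 2.4.** *In model (1.2) with $1<\alpha\le2$, every game satisfying (2.1) has, for each $\varepsilon>0$, a stationary policy that is an $\varepsilon$-Nash equilibrium at all initial states.*

These four theorems are proved in Section 5.

## 3. Connections to Nonlinear Riemann–Hilbert Problems

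Integrals and norms on $\mathbb T$ refer to normalized Lebesgue measure. Let $H$ be the Hilbert transform,

$$H\zeta^k=-i\,\mathrm{sgn}(k)\,\zeta^k,$$

applied componentwise to vectors. It has norm one on $L^2$. By M. Riesz's theorem it is bounded on $L^p$ for $1<p<\infty$. For real $g\in L^p$, the function $g+iHg$ extends to an element of the Hardy space $\mathcal H^p$ of the disc, with a real value at zero.

To see how $H$ enters, consider (1.1) with small $r$. The value functions are then nearly harmonic, so their normal and tangential boundary derivatives are nearly conjugate. The local game relates these two derivatives pointwise. This leads to an equation

$$g(\zeta)=G\bigl(\zeta,g(\zeta),Hg(\zeta)\bigr),\qquad g:\mathbb T\to\mathbb R^q.\tag{3.1}$$

For bounded, uniformly continuous $G=G(\zeta,g,y)$, define

$$\operatorname{def}(G)=\inf_{g\in L^2(\mathbb T;\mathbb R^q)}\|g-G(\cdot,g,Hg)\|_2.$$

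We call $G$ *explicit*, and write $G(\zeta,y)$, if it does not depend on $g$. Given $M$, we write $\hat y$ for the coordinatewise projection of $y$ onto $[-M,M]$.

**Theorem 3.1.** *There are maps with $\operatorname{def}(G)>0$ of each of the following kinds:*

1. *$q=2$, and $G$ is smooth with compact support;*
2. *$q=3$, and $G$ is explicit and smooth, with compact support in $\mathbb T\times\mathbb R^3$;*
3. *for some $q$ and $M$, $G_l(\zeta,y)=\sum_{j\ne l}P_{lj}(\zeta,\hat y_j)$ with smooth $P_{lj}$.*

## 4. Proof of Theorem 3.1

We use the following consequence of Riesz's theorem.

**(R)** *Suppose $\Phi_j$ is bounded in $\mathcal H^2$, $\operatorname{Im}\Phi_j\to0$ in measure on $\mathbb T$, and $\Phi_j(0)\to\lambda$. Then $\lambda$ is real, and $\Phi_j\to\lambda$ in measure on $\mathbb T$ and locally uniformly in the disc.*

Indeed, $\operatorname{Im}\Phi_j\to0$ in $L^{3/2}$ by uniform integrability, and hence $\Phi_j\to\lambda$ in $\mathcal H^{3/2}$.

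### 4.1 The Lemmas

**Lemma 4.1.** *There are a compact rectangle $K\subset\mathbb R^2$ containing zero and a continuous map $G^0:\mathbb T\times K\times\mathbb R^2\to K$ with the following property. No sequence of measurable functions $g^j:\mathbb T\to K$ satisfies*

$$g^j-G^0(\cdot,g^j,Hg^j)\to0\quad\text{in measure}.$$

**Proof.** There will be two holomorphic unknowns, $w$ and $z$. The role of $z$ is to keep $w$ away from the zeros of a function $F$, so that $F(w)$ is determined by its boundary modulus.

*Step 1: the map.* Write $w=a+is$ and $z=\gamma+i\sigma$, and put

$$\Phi(w,z)=-iz(w^4+4),\qquad F(w)=\frac{w^2-2w+2}{w^2+2w+2}\,e^{-2w/5}.$$

The two quadratics have zeros $1\pm i$ and $-1\pm i$, and their product is $w^4+4$. Thus, for $a\ge0$,

$$|F(w)|\le e^{-2a/5},\qquad |F(is)|=1,\qquad |w^4+4|\ge|F(w)|.\tag{4.1}$$

Also, $0<F(a)<1$ for real $a>0$. Since

$$\frac{F'(w)}{F(w)}=\frac{4(w^2-2)}{w^4+4}-\frac25,$$

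we have $F'(2)=0$.

Define $\Lambda$ on $[4,\infty)$ by

$$\Lambda(a^4+4)=\begin{cases}F(a)(a+2)/4,&0\le a\le2,\\ F(a)+(a-2)(1-F(a)),&2\le a\le3,\\ 1,&a\ge3,\end{cases}$$

and extend it to $\mathbb C$ by $\Lambda(\xi)=\Lambda(\max\{|\xi|,4\})$. This function is continuous, takes values in $(0,1]$, and equals one for $|\xi|\ge85$. For $a\ge0$,

$$\Lambda(a^4+4)=F(a)\quad\Longleftrightarrow\quad a=2.\tag{4.2}$$

Set

$$k(\zeta,\xi)=\Lambda(\xi)\Bigl(1+\tfrac12(1-\Lambda(\xi))\zeta\Bigr),\qquad k_0=\tfrac12\min\Lambda.$$

Then $k_0\le|k|\le1$ for $|\zeta|\le1$. Choose $A$ with $e^{-2A/5}<k_0$, and let $R=85/k_0$ and $K=[0,A]\times[-R,R]$.

For $g=(a,\gamma)\in K$ and $y\in\mathbb R^2$, put $(s,\sigma)=y+(0,1)$ and

$$\Psi_1=|k(\zeta,\Phi(w,z))|-|F(w)|,\qquad \Psi_2=-\operatorname{Im}\Phi(w,z).$$

Let $G^0(\zeta,g,y)$ be the projection of $g-\Psi$ onto $K$.

*Step 2: $g=G^0(\zeta,g,y)$ implies $\Psi=0$.* By (4.1), $\Psi_1\le0$ at $a=0$ and $\Psi_1>0$ at $a=A$. The first component of the fixed point equation therefore gives $\Psi_1=0$. In particular, $|w^4+4|\ge k_0$.

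Suppose $|\gamma|=R$. Then $|\Phi|\ge85$, so $|F(w)|=|k|=1$ and $a=0$. Hence $\Psi_2=\gamma(s^4+4)$ has the sign of $\gamma$, which contradicts the second component of the equation. Thus $|\gamma|<R$, and $\Psi_2=0$.

*Step 3: the contradiction.* Suppose that a sequence $g^j$ as in the statement exists. The functions

$$(w^j,z^j)=g^j+i\bigl(Hg^j+(0,1)\bigr)$$

are bounded in $\mathcal H^p$ for every finite $p$, and $0\le\operatorname{Re}w^j\le A$ in the disc. Along a subsequence they converge locally uniformly to a pair $(w,z)$, with $w(0)=a_0\ge0$ real and $\operatorname{Im}z(0)=1$.

The functions $Hg^j$ are bounded in $L^2$. Step 2 and compactness therefore show that $\Psi$, evaluated along the sequence, tends to zero in measure. By (R),

$$\Phi(w^j,z^j)\to\lambda=\operatorname{Re}\Phi(w(0),z(0))=a_0^4+4.$$

Consider

$$Q_j=\frac{F(w^j)}{k(\zeta,\lambda)},\qquad \tilde Q_j=-\frac{i}{\lambda}\,k(\zeta,\lambda)\,z^j\bigl((w^j)^2+2w^j+2\bigr)^2e^{2w^j/5}.$$

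Both are holomorphic and bounded in $\mathcal H^4$, and $Q_j\tilde Q_j=\Phi(w^j,z^j)/\lambda\to1$. Since $\Psi_1\to0$, we have $|Q_j|\to1$ in measure on $\mathbb T$. The same then holds for $|\tilde Q_j|$.

Their locally uniform limits $Q,\tilde Q$ thus have $\mathcal H^2$ norm at most one, and $Q(0)\tilde Q(0)=1$. Consequently $Q$ is a constant of modulus one, and

$$F(w(\zeta))=Q\,k(\zeta,\lambda),\qquad|\zeta|<1.\tag{4.3}$$

Taking moduli at $\zeta=0$ and using (4.2) gives $a_0=2$. Differentiating (4.3) at zero now gives

$$0=F'(2)w'(0)=\tfrac12Q\,F(2)\bigl(1-F(2)\bigr)\ne0,$$

a contradiction. $\Box$

The next construction removes the dependence of $G^0$ on $g$ by adding a third unknown. Its use of a rotation-equivariant graph is suggested by Wermer's example in [10].

**Lemma 4.2.** *There is a continuous map $G^0:\mathbb T\times\mathbb R^3\to[0,10]\times\mathbb R^2$, with $|G^0(\zeta,y)|\le C(1+|y_1|)$, that has the following property. No sequence $g^j$ bounded in $L^4$, with $0\le g_1^j\le10$, satisfies*

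$$g^j-G^0(\cdot,Hg^j)\to0\quad\text{in measure}.$$

**Proof.** Write $f=(w,z)\in\mathbb C\times\mathbb C^2$, with $w=a+is$, $z=\gamma+i\sigma$ and $\gamma,\sigma\in\mathbb R^2$. Put $z\cdot z=z_1^2+z_2^2$, and let $J$ be rotation of $\mathbb R^2$ by a right angle.

*Step 1: a family of graphs.* Let $b_*=2+3i$. Let $b=b_1+ib_2$ satisfy $|b-b_*|\le2\delta$, where $0<\delta\le1/10$ will be fixed shortly. Given $(s,\sigma)$, define

$$\vartheta=(1+2|s-1|)^{-2},\qquad t=\min\{\vartheta,10/|\sigma|^2\},\qquad a=t|\sigma|^2,$$

$$\ell=\frac{(a+b_1)^2+(s+b_2)(b_2-3s)}{2(a+b_1)},\qquad \Delta=1+t\ell-t^2s^2,$$

$$\gamma=\Bigl(ts+\frac t\vartheta\sqrt\Delta\,J\Bigr)\sigma.\tag{4.4}$$

We check that $\Delta>0$. Put $\varrho=|s-1|$. Then $ts^2\le1$ and $t(\varrho^2+4\varrho)\le1$. For $b=b_*$,

$$\ell=\frac{a+2}2-\frac{3(s+3)(s-1)}{2(a+2)}\ge1-\frac34(\varrho^2+4\varrho),$$

so $\Delta\ge1/4$. Both $\ell$ and its $b$-derivatives are $O(1+s^2)$, while $t(1+s^2)\le2$. We can therefore fix $\delta$ so that $1/8\le\Delta\le C$ for all admissible $b$.

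Thus $\Gamma_b(s,\sigma)=(a,\gamma)$ is jointly continuous in $(b,s,\sigma)$, and $0\le a\le10$. Since $t|\sigma|\le\sqrt{10\vartheta}$, we also have $|\gamma|\le C(1+|s|)$.

Introduce

$$\Phi(f)=w^2-z\cdot z,\qquad F_b(f)=\frac{2\,z\cdot z}{w+b}-w.$$

On the graph $(a,\gamma)=\Gamma_b(s,\sigma)$ we have $\gamma\cdot\sigma=as$ and $\operatorname{Re}(z\cdot z)\le a\ell$. Equality holds in the latter when $t=\vartheta$, and in particular when $a<10$. Direct calculation gives

$$|w+b|^2\operatorname{Re}F_b=2(a+b_1)\bigl(\operatorname{Re}(z\cdot z)-a\ell\bigr).$$

Hence, on the graph,

$$\operatorname{Im}\Phi=0,\qquad\operatorname{Re}F_b\le0,\qquad\operatorname{Re}F_b=0\ \text{ if }a<10.\tag{4.5}$$

For $n\ge1$, put

$$\varphi_n(\zeta)=\frac{\zeta-(1-1/n)}{1-(1-1/n)\zeta},\qquad b^{(n)}=b_*+\delta\,\varphi_n(1+\varphi_n).$$

Each $\varphi_n$ is an automorphism of the disc, and $b^{(n)}\to b_*$ locally uniformly on $\mathbb T\setminus\{1\}$. We show that

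$$G^0(\zeta,y)=\Gamma_{b^{(n)}(\zeta)}\bigl(y+(1,1,0)\bigr)$$

has the required property for some $n$. Suppose instead that it fails for every $n$.

*Step 2: two constants.* Fix $n$, write $b=b^{(n)}(\zeta)$, and take an offending sequence $g^j$. The functions

$$f^j=g^j+i\bigl(Hg^j+(1,1,0)\bigr)$$

are bounded in $\mathcal H^4$. Pass to a subsequence along which $f^j\to f_n$ locally uniformly and the laws of $(\zeta,f^j(\zeta))$ converge to a probability measure $\mu_n$.

This measure has uniform $\zeta$-marginal and is carried by the graph of $\Gamma_b$. By uniform integrability,

$$\int P(f)\,d\mu_n=P(f_n(0))\quad\text{for every holomorphic polynomial }P\text{ of degree at most }2.\tag{4.6}$$

By (4.5) and (R), $\Phi$ equals a real constant $\lambda_n$, both $\mu_n$-almost everywhere and along $f_n$ in the disc. Write $f_n(0)=(a_0+i,\gamma_1+i,\gamma_2)$. The equality $\operatorname{Im}\Phi(f_n(0))=0$ gives $a_0=\gamma_1$, so

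$$\lambda_n=-\gamma_2^2\le0.$$

Where $\Phi=\lambda_n$, we have

$$F_b=w-2b+\frac{2b^2-2\lambda_n}{w+b}.$$

If also $a=10$, then $b_1\le2.2$, $|b|<4$ and $\lambda_n\le0$ give

$$\operatorname{Re}F_b\ge10-4.4-3.2>0,$$

contrary to (4.5). Hence $a<10$ and $\operatorname{Re}F_b=0$ hold $\mu_n$-almost everywhere.

The functions $F_b(f^j)$ are bounded in $\mathcal H^2$, because $\operatorname{Re}(w^j+b)\ge1$ in the disc. Applying (R) to $iF_b(f^j)$ gives $F_b=i\tau_n$ for a real constant $\tau_n$. Eliminating $z\cdot z$, we obtain

$$(2w-b-i\tau_n)^2=D(b,\lambda_n,\tau_n),\tag{4.7}$$

where

$$D(b,\lambda,\tau)=(b+i\tau)^2+8\lambda+4i\tau b.$$

Equation (4.7) holds both $\mu_n$-almost everywhere and along $f_n$ in the disc.

*Step 3: the limit of the constants.* Since $0\le g_1^j\le10$, we have $\int(s-1)^2d\mu_n\le100$. The growth bound for $\Gamma_b$ and (4.6) then bound $f_n(0)$ uniformly in $n$. Hence $\lambda_n$ and $\tau_n$ are uniformly bounded.

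By (4.7), $w$ is uniformly bounded on the supports of the measures $\mu_n$. So is $\sigma$, because $a=\vartheta|\sigma|^2$ there, and so is $\gamma$.

Pass to a subsequence along which $(\mu_n,f_n(0),\lambda_n,\tau_n)$ converges to $(\mu,f_0,\lambda,\tau)$. Identity (4.6) passes to the limit. So do the graph relation, the equality $t=\vartheta$, and the relations $\Phi=\lambda$, $F_b=i\tau$ and (4.7), now with $b=b_*$.

Under $\mu$, the variable $w$ takes at most two values, and $\int w^2d\mu=(\int w\,d\mu)^2$. It is therefore constant. Since $\operatorname{Im}f_0=(1,1,0)$, it follows that $s=t=1$ and that $a$ and $\Delta$ are constant. By (4.4),

$$z=\bigl(1+i+\sqrt\Delta\,J\bigr)\sigma.$$

This constant matrix has determinant $\Delta+2i\ne0$. The real components of $\sigma$ thus agree $\mu$-almost everywhere with complex linear functions of $f$. By (4.6) they have zero variance.

Hence $\sigma=(1,0)$, $a=1$ and $\ell=3/2$. It follows that $w=1+i$ and $z\cdot z=3/2+2i$. Therefore

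$$\lambda=-\tfrac32,\qquad\tau=-1.$$

*Step 4: the branch point.* Compose (4.7) with $\varphi_n^{-1}$. This shows that

$$\xi\longmapsto D\bigl(b_*+\delta\xi(1+\xi),\lambda_n,\tau_n\bigr)$$

is the square of a holomorphic function on the disc. On the other hand,

$$D\bigl(b,-\tfrac32,-1\bigr)=(b-3i)^2-4$$

has a simple zero at $b_*$. The displayed functions of $\xi$ therefore converge uniformly, along the subsequence, to a function with a simple zero at $\xi=0$. By Hurwitz's theorem they eventually have a simple zero themselves. This is impossible for a square. $\Box$

### 4.2 Completion of the Proof

*Parts 1 and 2.* Take $G^0$ from Lemma 4.1 or Lemma 4.2. In the first case, extend it to all $g\in\mathbb R^2$ by projecting $g$ onto $K$. Let $G_N=\chi_NG^0$, where $0\le\chi_N\le1$ is a continuous, compactly supported cutoff in $(g,y)$, respectively in $y$, that equals one on the ball of radius $N$.

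Suppose that $\operatorname{def}(G_N)=0$ for every $N$. Fix $N$, take an approximate solution $g$, and replace it by $G_N(\cdot,g,Hg)$. Since $G_N$ is bounded and uniformly continuous, the new function has arbitrarily small error in $L^4$. We thus obtain $g^N$, with values in the range of $G_N$, whose $L^4$ error is at most $1/N$.

In the first case $g^N$ is $K$-valued. In the second case $0\le g_1^N\le10$, and the growth bound gives

$$\|g^N\|_4\le1+C\bigl(1+\|Hg_1^N\|_4\bigr)\le C'.$$

In both cases the cutoff is inactive outside sets whose measures tend to zero. This contradicts the corresponding lemma.

So $\operatorname{def}(G_N)>0$ for some $N$. A sufficiently close uniform approximation of $G_N$ by a smooth, compactly supported map proves the claim.

*Part 3.* Let $G$ be the map from part 2, and let $\epsilon>0$. Riemann sums for its Fourier inversion integral in $y$ provide vectors $\xi_j\in\mathbb R^3$ and smooth maps

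$$T_j(\zeta,e)=\operatorname{Re}\bigl(A_j(\zeta)\exp(ie)\bigr)\in\mathbb R^3,\qquad1\le j\le q,$$

such that

$$\sum_j\|A_j\|_\infty\le C_0,\qquad\Bigl|G(\zeta,y)-\sum_jT_j(\zeta,\xi_j\cdot y)\Bigr|\le\epsilon\quad\text{for }|y|\le1/\epsilon.$$

Here $C_0$ does not depend on $\epsilon$. By splitting each term into equal pieces, we may also arrange that $|\xi_j|\|A_j\|_\infty\le\epsilon$. Put

$$M=1+\max_j|\xi_j|/\epsilon,\qquad P_{lj}=\xi_l\cdot T_j.$$

Suppose that $g$ solves the system in part 3 with $L^2$ error at most $\epsilon$. Set $\bar g=\sum_jT_j(\cdot,\widehat{Hg_j})$. Then $|\bar g|\le C_0$ and $\|g_l-\xi_l\cdot\bar g\|_2\le2\epsilon$ for every $l$. Consequently,

$$\Bigl\|\bar g-\sum_jT_j\bigl(\cdot,\widehat{\xi_j\cdot H\bar g}\bigr)\Bigr\|_2\le2C_0\epsilon.$$

Where $|H\bar g|\le1/\epsilon$, the last sum is within $\epsilon$ of $G(\cdot,H\bar g)$. The remaining set has measure at most $C_0^2\epsilon^2$. Thus $\operatorname{def}(G)\le C\epsilon$, with $C$ independent of $\epsilon$. This is false for small $\epsilon$, which proves part 3. $\Box$

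## 5. Proofs of Theorems 2.1–2.4

### 5.1 The Lemmas

The first lemma is a perturbation estimate of a classical kind. For small measurable drifts of the Cauchy process, see Tsuchiya [20]. For the role of conjugate functions in skew reflection, see Burdzy, Chen, Marshall and Ramanan [4]. We prove the form that we need.

**Lemma 5.1.** *For each of the models (1.1) and (1.2), there is a real operator $S$ on $L^2(\mathbb T)$ with $\|S\|\le1$. It satisfies $\|S-H\|\le r$ in the critical models, and it is compact in (1.2) with $\alpha>1$. For every initial state $x$, there is also a function $m_0$ with $\|m_0-1\|_2\le3r$ such that the following holds.*

*For every Borel $\beta:\mathbb T\to[-\frac12,\frac12]$, the state equation has a weak solution. For every weak solution, the measure*

$$\mu(B)=rE\int_0^\infty e^{-rt}1_B(X(t))\,dY(t)$$

*on $\mathbb T$ has a density $m$. This density satisfies*

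$$\|m\|_2\le8,\qquad\|m-1\|_2\le3r+8\|\beta\|_\infty,\tag{5.1}$$

*and it is uniquely determined by*

$$\int(\psi+\beta S\psi)\,m=\int\psi\,m_0\qquad\text{for all }\psi\in L^2.\tag{5.2}$$

**Proof.** In model (1.2), put $\phi_k(\zeta)=\zeta^k$ and $\omega_k=r+|k|^\alpha$.

In model (1.1), for $k\ge0$, let $C_{k0}=1$ and $C_{kj}=rC_{k,j-1}/(2j(j+k))$. Put

$$\phi_k(x)=x^k\,\frac{\sum_jC_{kj}|x|^{2j}}{\sum_jC_{kj}},\qquad\omega_k=k+\frac{\sum_j2jC_{kj}}{\sum_jC_{kj}},$$

and let $\phi_{-k}=\overline{\phi_k}$ and $\omega_{-k}=\omega_k$. Then $\frac12\Delta\phi_k=r\phi_k$ and $|\phi_k|\le1$ in the disc. On $\mathbb T$, the function $\phi_k$ equals $\zeta^k$ and has outward normal derivative $\omega_k\zeta^k$. The recursion gives

$$|k|<\omega_k\le|k|+r,\qquad re^{-r/2}\le\omega_0\le r,\qquad e^{-r/2}\le\phi_0\le1.$$

In both models, define $S$ and $m_0$ by

$$S\zeta^k=-\frac{ik}{\omega_k}\,\zeta^k,\qquad\int\zeta^km_0=\frac{r\phi_k(x)}{\omega_k}.$$

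Their stated properties follow from Parseval's identity and the bounds above.

Given a weak solution, apply Itô's formula to $e^{-rt}\phi_k(X(t))$. The case $k=0$ shows that $\mu$ is finite. For general $k$ we obtain

$$\int\zeta^k\,d\mu=\int\zeta^km_0+\frac{ik}{\omega_k}\int\zeta^k\beta\,d\mu.\tag{5.3}$$

Let $K_N\ge0$ be the Fejér kernel. By Parseval's identity,

$$\|K_N*\mu\|_2\le\|m_0\|_2+\|K_N*(\beta\mu)\|_2\le4+\tfrac12\|K_N*\mu\|_2.$$

Hence $\mu$ has a density with $\|m\|_2\le8$. Now (5.3) gives (5.2) and $\|m-m_0\|_2\le\|\beta m\|_2$, which proves (5.1). The density is unique because $I+\beta S$ is invertible.

It remains to prove existence, for which we follow the limiting argument of Krylov [11]. Let $(X^0,Y)$ solve the equation with $\beta=0$. For smooth $\beta$, solve

$$A(t)=\int_0^t\beta\bigl(e^{iA(s)}X^0(s)\bigr)\,dY(s)$$

path by path. Then $X=e^{iA}X^0$ is a solution, driven in model (1.1) by a rotated Brownian motion.

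For Borel $\beta$, take smooth $\beta_j\to\beta$ in $L^2$ with $|\beta_j|\le1/2$. Since $|dA^j|\le dY/2$, the joint laws of the driving noise and $(X^0,Y,A^j)$ are tight. In a limit, future increments of the noise remain independent of the joint past. Put $X=e^{iA}X^0$. The estimate

$$rE\int_0^\infty e^{-rt}|h(X)|\,dY\le8\|h\|_2$$

passes to this limit for continuous $h$, and hence holds for Borel $h$. For continuous $h$ we also have

$$E\Bigl[1\wedge\Bigl|A^j(t)-\int_0^th(X^j)\,dY\Bigr|\Bigr]\le\frac{8e^{rt}}r\|\beta_j-h\|_2.$$

Let $j\to\infty$, and then let $h\to\beta$ in $L^2$. This gives $A(t)=\int_0^t\beta(X)\,dY$, as required. $\Box$

Write $m^\pi$ for the density under a policy $\pi$. By (5.2), for every $\psi\in L^2$,

$$V_l(x,\pi)=\int\psi\,m_0+\int\bigl(c_l^\pi-\beta^\pi S\psi-\psi\bigr)m^\pi.\tag{5.4}$$

Let $\psi_l^\pi$ be the unique solution of $\psi=c_l^\pi-\beta^\pi S\psi$, and put $y_l^\pi=S\psi_l^\pi$. Then $\|\psi_l^\pi\|_2\le2\|c_l\|_\infty$. For any other policy $\pi'$, formula (5.4) gives

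$$V_l(x,\pi')-V_l(x,\pi)=\int\Bigl[(c_l^{\pi'}-c_l^\pi)-(\beta^{\pi'}-\beta^\pi)y_l^\pi\Bigr]m^{\pi'}.\tag{5.5}$$

Now consider a game of the form (2.2). Up to the factor $\kappa$ and terms independent of $u_l$, the local payoff of player $l$ is

$$h_l(\zeta,y,u)=e_ly_l-\tfrac12e_l^2-d_l(\zeta,v_l,u_{-l}).$$

For a probability measure $\nu$ on $U$, define the regret

$$\rho_l(\zeta,y,\nu)=\max_{u_l'\in U_l}\Bigl(\int\bigl[h_l(\zeta,y,u_l',u_{-l})-h_l(\zeta,y,u)\bigr]\nu(du)\Bigr)^+.$$

This function is jointly continuous, with the weak topology on $\nu$. Put $p=(p_1,\dots,p_q)$.

**Lemma 5.2.** *Let $G$ be bounded and uniformly continuous, with $\operatorname{def}(G)>0$. Suppose that, for all $(\zeta,y)$ and all product measures $\nu$,*

$$\rho_l(\zeta,y,\nu)=0\ \text{ for all }l\quad\Longrightarrow\quad g:=\int p\,d\nu\ \text{ satisfies }\ g=G(\zeta,g,y).\tag{5.6}$$

*Then there is $\eta>0$ such that, in either critical model and for $\kappa,r\le\eta$, no stationary $\eta\kappa$-Nash equilibrium exists at any initial state. If (5.6) holds for all probability measures $\nu$, the same is true for correlated equilibria.*

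**Proof.** Otherwise there are $\kappa_j,r_j,\eta_j\to0$ and $\eta_j\kappa_j$-equilibria $\pi_j$ at some states $x_j$. Put

$$g^j(\zeta)=\int p(\zeta,u)\,\pi_j(\zeta)(du),$$

and let $y^j$ be a Borel version of $y^{\pi_j}$. By (2.2), $\|\psi^{\pi_j}-g^j\|_2=O(\kappa_j)$. Lemma 5.1 therefore gives

$$\|y^j-Hg^j\|_2=O(\kappa_j+r_j).\tag{5.7}$$

Let $\rho_l^j(\zeta)=\rho_l(\zeta,y^j(\zeta),\pi_j(\zeta))$. On the set where $\rho_l^j>0$, let player $l$ switch to a measurably selected maximizer in the definition of $\rho_l$. Elsewhere, let that player follow $\pi_j$. This deviation is allowed by the relevant definition of equilibrium.

If $m_j$ is the resulting density, (5.5) gives $\int\rho_l^j\,m_j\le\eta_j$. By (5.1), $m_j\to1$ in $L^2$. Hence $\rho_l^j\to0$ in measure for every $l$.

The functions $y^j$ are bounded in $L^2$. The set of probability measures on $U$ is compact, and so is its subset of product measures. Thus (5.6) and continuity imply that

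$$g^j-G(\cdot,g^j,y^j)\to0\quad\text{in measure}.$$

By (5.7), we may replace $y^j$ by $Hg^j$. Bounded convergence then gives $\operatorname{def}(G)=0$, a contradiction. $\Box$

We always decrease $\eta$ so that $|\beta|\le1/4$ for $\kappa\le\eta$.

### 5.2 Proof of Theorem 2.1

We encode (3.1) by letting players copy each other's actions, a device familiar from imitation games [15]. Take $G$ from Theorem 3.1(1). Choose $M$ so that $|G|\le M$ and $G$ vanishes unless $y\in(-M,M)^2$.

Player 1 chooses $(e_1,\xi)\in[-M,M]^3$, and player 2 chooses $(e_2,\xi',e')\in[-M,M]^4$, where $\xi,\xi'\in\mathbb R^2$. Set

$$p_1=\xi_1',\qquad d_1=\bigl|\xi-G(\zeta,\xi',(e',e_2))\bigr|^2,$$

$$p_2=\xi_2,\qquad d_2=|\xi'-\xi|^2+(e'-e_1)^2.$$

Each $c_l$ and each $h_l$ is strictly concave in the player's own action. Best replies to mixed actions are therefore unique and pure. So a product measure with zero regrets is a point mass, at which

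$$e_l=\hat y_l,\qquad e'=e_1,\qquad\xi'=\xi=G(\zeta,\xi,\hat y)=G(\zeta,\xi,y).$$

At this point $p=\xi$. Thus (5.6) holds, and Lemma 5.2 applies. $\Box$

### 5.3 Proof of Theorem 2.2

*Part 1.* Take $G$ from Theorem 3.1(2), vanishing unless $y\in(-M,M)^3$. Let $u_l=(e_l,v_l)\in[-M,M]^2$, with indices modulo three. Let $e^{(l)}$ be the vector $(e_1,e_2,e_3)$ with $e_l$ replaced by $v_{l+1}$. Set

$$p_l=G_l(\zeta,e^{(l)}),\qquad d_l=\tfrac14(v_l-e_{l-1})^2.$$

Then $p_l$ does not depend on $u_l$. Switching to $(\hat y_l,\hat y_{l-1})$ raises $h_l$ by at least

$$\tfrac12(e_l-\hat y_l)^2+\tfrac14(v_l-e_{l-1})^2-\tfrac14(e_{l-1}-\hat y_{l-1})^2.$$

Summing over $l$, we find for every probability measure $\nu$ that

$$\sum_l\rho_l(\zeta,y,\nu)\ge\frac14\sum_l\int\bigl[(e_l-\hat y_l)^2+(v_l-e_{l-1})^2\bigr]\,d\nu.$$

Zero regrets therefore force $e_l=\hat y_l$ and $v_l=\hat y_{l-1}$. This profile is a Nash equilibrium, so it is the unique correlated equilibrium of the local game. At this profile, $p=G(\zeta,\hat y)=G(\zeta,y)$. Lemma 5.2 now applies to all $\nu$.

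*Part 2.* Take $M$ and $P_{lj}$ from Theorem 3.1(3). Here $h_l=e_ly_l-e_l^2/2$, so zero regrets force $e_l=\hat y_l$ almost surely for every $l$. Again (5.6) holds for all $\nu$, and Lemma 5.2 applies. $\Box$

### 5.4 Proof of Theorem 2.3

The derivation of (5.5) applies to any two pairs of Borel coefficients $(\beta,c)$ and $(\tilde\beta,\tilde c)$ on $\mathbb T$ satisfying (2.1). With (5.1), it shows that their values differ by at most

$$8\|\tilde c-c\|_\infty+16\|c\|_\infty\|\tilde\beta-\beta\|_\infty.$$

A policy in the perturbed game is also a policy in the original game. Any deviation in the original game becomes a deviation in the perturbed game after composition with a Borel nearest-point map onto the smaller action set.

By uniform continuity, for small $\delta$ these operations change each value by at most $\eta\kappa/4$, uniformly in the policy, in $x$ and in $r$. An $\eta\kappa/2$-equilibrium of the perturbed game would thus be an $\eta\kappa$-equilibrium of the original game. $\Box$

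### 5.5 Proof of Theorem 2.4

Let $\mathcal N(\zeta,y)\subset\mathbb R^q$ be the set of mixed Nash equilibrium payoff vectors of the local game. It is nonempty and compact, and it depends upper semicontinuously on $(\zeta,y)$. Its elements satisfy $|n_l|\le\|c_l\|_\infty+|y_l|/2$.

Consider the weakly compact convex set

$$\mathcal K=\{\psi\in L^2(\mathbb T;\mathbb R^q):\|\psi_l\|_2\le2\|c_l\|_\infty\text{ for all }l\}.$$

To $\psi\in\mathcal K$ assign the set of measurable selections of the convex hull of $\mathcal N(\cdot,S\psi)$. This is a nonempty convex subset of $\mathcal K$. Since $S$ is compact, weak convergence of $\psi^j$ implies almost everywhere convergence of a subsequence of $S\psi^j$. Mazur's lemma then shows that the correspondence has a weakly closed graph. The Fan–Glicksberg theorem gives a fixed point $\psi$.

By Lyapunov's convexity theorem, there are measurable selections $\psi^j$ of $\mathcal N(\cdot,S\psi)$ itself that converge weakly to $\psi$. By measurable selection, choose independent policies $\pi_j$ whose values are, almost everywhere, local equilibria at $(\zeta,S\psi(\zeta))$ with payoffs $\psi^j(\zeta)$.

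Apply (5.4) with the test function $\psi_l^j$, and put $D_j=|S\psi_l^j-S\psi_l|$. For $\pi_j$, the expression in parentheses in (5.4) is at least $-D_j/2$. For any unilateral deviation by player $l$, it is at most $D_j/2$. By (5.1), the gain from deviating is at most $8\|D_j\|_2$, uniformly in the initial state. This tends to zero because $S$ is compact. $\Box$
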